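# The Sample Complexity of Intrinsic Dimensionality for Bi-Lipschitz Perturbations of a Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Little, Jung and Maggioni suggested that estimating intrinsic dimensionality by multiscale SVD, with a sample size nearly linear in the dimension, is robust to bi-Lipschitz perturbation. We determine how far any estimator can be robust in this sense on spheres. Uniform samples from a sphere of unknown dimension between $k$ and $2k$ are observed, without noise, through an unknown map of known scale and distortion $1+\varepsilon$. For each fixed distortion in $(1,\sqrt2)$, recovering the dimension exactly takes $\exp(\Theta(\sqrt{k\log k}))$ samples. The constant in the exponent is $e^{-\Theta(1/\sqrt\varepsilon)}$ for small $\varepsilon$, and $O(k\log k)$ samples suffice only up to $\varepsilon$ of order $1/\log^2k$. The lower bound holds already for uniform samples from smooth isometric embeddings of round spheres, or of flat balls, in dimension $O(k^2)$, with no bound imposed on extrinsic curvature. The matching estimator is not computationally efficient.

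## 1. Introduction

Estimators of intrinsic dimensionality that count points in small balls need samples exponential in the dimension $k$. Little, Jung, and Maggioni (2009) proposed using singular values at many scales instead. Under hypotheses on curvature and noise, about $k\log k$ points at a suitable scale are then enough (Little, Maggioni, and Rosasco 2017). In their conclusion, Little, Jung and Maggioni suggest that the method tolerates bi-Lipschitz perturbations. We ask how many samples such a perturbation costs. For spheres and any fixed distortion in $(1,\sqrt2)$, the answer is neither polynomial nor exponential: it is $\exp(\Theta(\sqrt{k\log k}))$.

Earlier bounds address other regimes. Eckmann and Ruelle (1992) discuss exponential requirements for the correlation dimension. Kim, Rinaldo, and Wasserman (2019) bound the decay of the minimax error as the sample grows. Block et al. (2022) and Grillet and Souto (2022) give sample sizes in terms of reach and volume. Eldan (2015) proves a linear lower bound for detecting the rank of a Gaussian. Weinberger (2014) gives exponential lower bounds for topological inference, including for spheres of consecutive dimensions. Concentration near the equator yields such a bound when observations are imprecise, whereas exact observations of round spheres are told apart by their rank. We know of no published superpolynomial lower bound, or subexponential upper bound, for exact observations of nearly isometric spheres.

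Several of our tools are borrowed. Slow logarithmic spirals are the classical examples of nonlinear near-isometries (John 1961; Matoušková 2002; Kalton 2003), and their cost of one over a squared logarithm appears in (Mahabadi et al. 2018). Low-degree Hermite approximation gives subexponential learning bounds in (Klivans, O'Donnell, and Servedio 2008). Our list of candidate maps is a form of sample compression (Ashtiani et al. 2020). Matching centers by the Borsuk–Ulam theorem follows (Gromov 2003), and we combine it with an inequality of Fathi (2018).

## 2. Dimensionality Estimation under Distortion

Let $S_d$ be the sphere of radius $\sqrt d$ in $\mathbb R^d$. It has dimension $d-1$, and its uniform measure has identity covariance. Let $L=1+\varepsilon$, and let $\mathcal F_d$ be the set of maps $F:S_d\to\mathbb R^D$ with

$$L^{-1}|x-y|\le |F(x)-F(y)|\le |x-y|. \tag{1}$$

We observe $X_i=F(x_i)$ for $i=1,\dots,n$, where the $x_i$ are independent and uniform on $S_d$. The task is to **recover $d-1$ from the $X_i$, knowing that $k\le d-1\le 2k$.** Let $N(k,\varepsilon)$ be the least $n$ such that, for every $D$, some estimator succeeds with probability at least $2/3$ for all these $d$ and all $F\in\mathcal F_d$.

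**Theorem 1.** *Fix $0<\varepsilon_1<\sqrt2-1$. There are positive constants $c,C,k_0$, depending only on $\varepsilon_1$, such that for $k\ge k_0$ and $0<\varepsilon\le\varepsilon_1$,*

$$c\exp\Big(e^{-C/\sqrt\varepsilon}\sqrt{k\log k}\Big)\le N(k,\varepsilon)\le Ck\log k+\exp\Big(Ce^{-c/\sqrt\varepsilon}\sqrt{k\log k}\Big).$$

In particular, $\log N\asymp\sqrt{k\log k}$ for fixed $\varepsilon$. With other constants, $N\le Ck\log k$ when $\varepsilon\le c/\log^2k$, and $N\ge\exp(k^{1/4})$ when $\varepsilon\ge C/\log^2k$.

Throughout, $k$ is large and the constants $c,C$ may change from line to line.

### 2.1 Example: a dimension disguised as noise

The lower bound comes from a single random map. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$.

**Theorem 2.** *There are absolute constants $C,k_0$ with the following property. Let $k\ge k_0$, $d=k+1$ and $0<\varepsilon\le1$, and suppose that $q:=e^{-C/\sqrt\varepsilon}\sqrt{k\log k}\ge10$. Then there is a random smooth map $F$ from the ball of radius $2\sqrt d$ in $\mathbb R^{d+1}$ into $\mathbb R^D$, with $D=O(k^2)$, such that:*

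*(i) Almost surely, $F$ satisfies (1) on this ball and $\nabla F^T\nabla F=I$.*

*(ii) Let $n\le e^q$, and let $x_1,\dots,x_n$ be independent and uniform on one of four sets: $S_d$, $S_{d+1}$, or the ball of radius $\sqrt d$ in $\mathbb R^d$ or in $\mathbb R^{d+1}$. The law of $(F(x_i))_{i\le n}$, averaged over $F$, is within $1/10$ in total variation of a law that does not depend on the set.*

By (i), the $F(x_i)$ are uniform for the volume measure of a manifold isometric to a round sphere or a flat ball. The balls show that the obstruction persists when all samples come from one nearly flat patch. Adding independent noise with a fixed law cannot make the four cases easier to distinguish.

Here is the idea. All $n$ points lie within $O(\sqrt{\log n})$ of $S_d$. A spiral turns their displacements from $S_d$ into new coordinates, where we pad them to a constant length. We then scramble these coordinates by a random polynomial of degree $p$ in the position on $S_d$. For fixed $\varepsilon$, the distortion allows $p\asymp k/\log n$, and the result looks like Gaussian noise while $\log n\lesssim p\log k$. These constraints meet at $\log n\asymp\sqrt{k\log k}$.

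## 3. Analysis

We now show that this example is optimal, up to the constants in Theorem 1. Proofs are in the Appendix. The basic geometric fact is that $F$ nearly preserves relations between chords of comparable size.

**Lemma 3.** *Let $F$ satisfy (1), let $x,y,x',y'$ lie in a set of diameter $\rho$, and let $a,b\in\mathbb R$. The norms of*

$$a(F(x)-F(y))-b(F(x')-F(y'))\qquad\text{and}\qquad a(x-y)-b(x'-y')$$

*differ by at most $C\sqrt\varepsilon\,(|a|+|b|)\rho$.*

### 3.1 Case A: Linear statistics

For very small distortion, SVD suffices.

**Proposition 4.** *Let $F\in\mathcal F_d$, and let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $\operatorname{cov}(X_1)$. Then*

$$\sigma_d\ge1-C\sqrt\varepsilon\log d,\qquad \sigma_{d+1}^2\le\tfrac12 .$$

*There is an absolute $c_1>0$ such that $N(k,\varepsilon)\le Ck\log k$ whenever $\varepsilon\le c_1/\log^2k$.*

### 3.2 Case B: Nonlinear statistics at one scale

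For larger distortion we replace linear functionals by Lipschitz functions, and variances by tails. The bound $\sigma_{d+1}^2\le1/2$ has the following analogue. Write $\gamma$ for the standard Gaussian measure and $g$ for a vector with this law.

**Lemma 5.** *Let $m<d$. For unit vectors $e\in\mathbb R^d$, let $f_e:\mathbb R^m\to\mathbb R$ be 1-Lipschitz functions, jointly continuous in $e$ and the argument, with $f_{-e}=-f_e$. For every $\Delta>0$ there is an $e$ such that*

$$\gamma(f_e\ge u+\Delta)\,\gamma(f_e\le u)\le \exp(-\Delta^2/2)\qquad\text{for all }u\in\mathbb R.$$

When $m=d$, the functions $\langle e,\cdot\rangle$ make this product as large as $\exp(-(1+o(1))\Delta^2/4)$ for large $\Delta$. This factor of two accounts for the restriction $L<\sqrt2$.

To use the lemma we pass to Gaussian coordinates. Put $\Pi(g)=\sqrt d\,g/|g|$ and $\ell=(1-k^{-1/8})^{-1}$. The map $\Pi$ is $\ell$-Lipschitz on $\Omega=\{|g|\ge\sqrt d/\ell\}$, and $\gamma(\Omega^c)\le\exp(-ck^{3/4})$. For each $F\in\mathcal F_d$, Kirszbraun's theorem lets us fix an $\ell$-Lipschitz extension $\tilde F$ of $F\circ\Pi|_\Omega$ to $\mathbb R^d$, with values in the convex hull of $F(S_d)$. For any sample of size $\exp(O(\sqrt{k\log k}))$, we may therefore take $X_i=\tilde F(g_i)$ outside an event of probability $o(1)$.

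Let $\|\cdot\|$ be the norm of $L^2(\gamma;\mathbb R^D)$, and let $P_p$ be the projection onto polynomials of degree at most $p$. For a large constant $K$ and a ratio $1\le B\le k^{1/10}$, set

$$A^2=\frac{\sqrt{k\log k}}{B},\qquad R=BA,\qquad p=\lceil K^2k/R^2\rceil .$$

Then

$$A\ge k^{1/5},\qquad R^2/\sqrt k\le k^{0.11},\qquad p\log k\le2K^2A^2. \tag{2}$$

**Definition.** A map $G\in\mathcal F_d$ is a *sketch* of $F\in\mathcal F_d$ if $\|P_p[(\tilde F-\tilde G)(\cdot+a)]\|\le5$ for all $|a|\le A$.

For a unit vector $e$, let $U_e=\{x\in S_d:\langle x,e\rangle\ge R\}$. For $G\in\mathcal F_d$ define

$$\phi_{G,e}(y)=\tfrac12\big[\operatorname{dist}(y,G(U_{-e}))-\operatorname{dist}(y,G(U_e))\big].$$

This function is 1-Lipschitz in $y$ and odd in $e$. Rotating one cap onto another shows that it is $\sqrt d$-Lipschitz in $e$. Fix constants

$$1/\sqrt2<\lambda<\lambda'<\min\{0.9,\,(1+\varepsilon_1)^{-1}\}.$$

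**Proposition 6.** *Let $\varepsilon\le\varepsilon_1$ and $B=1$, and let $K$ be sufficiently large in terms of $\varepsilon_1$. If $G$ is a sketch of $F$, then for every unit vector $e$,*

$$\mathbb P\Big(\phi_{G,e}(\tilde F(g+Ae))-\phi_{G,e}(\tilde F(g-Ae))\ge2\lambda'A\Big)\ge\tfrac12. \tag{3}$$

### 3.3 Case C: Nonlinear statistics across scales

When $\varepsilon$ is small, chords turn slowly as their length changes. A sketch at the coarse scale $R$ then controls increments at the much finer scale $A$.

**Proposition 7.** *There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds when $K$ exceeds an absolute constant. Let $c_1/\log^2k<\varepsilon<\varepsilon_0$ and $B=e^{c_0/\sqrt\varepsilon}$. Then $B\le k^{1/10}$, and (3) holds for every sketch $G$ of $F$ and every unit vector $e$.*

In both Cases B and C, a sketch can be found in a finite list.

**Proposition 8.** *There is $n_0\le\exp(CA^2)$ such that, from $n_0$ samples, one can form for each candidate $d$ a list $\mathcal L_d\subset\mathcal F_d$ of at most $\exp(Ck^3n_0)$ maps, with the following property. If the image of the true map $F$ contains $0$, then with probability $1-o(1)$ the list for the true $d$ contains a sketch of $F$. The bounds do not depend on $D$.*

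## 4. The algorithm

Use Proposition 4 if $\varepsilon\le c_1/\log^2k$. Otherwise take $B$ from Proposition 7 if $\varepsilon<\varepsilon_0$, and $B=1$ if $\varepsilon\ge\varepsilon_0$. Put $\Delta=2\lambda A$ and $\beta=\mathbb P(\mathcal N(0,1)>A)$.

(1) **Translate** the data so that the first sample is $0$.

(2) **Form the lists** $\mathcal L_d$ from the next $n_0$ samples.

(3) **Test** each $G\in\mathcal L_d$ on $n_1=\lceil\exp(C'A^2)\rceil$ fresh samples, where $C'$ is a large constant. Accept $G$ if, for every unit $e\in\mathbb R^d$, there is a $u$ such that each of the sets $\{\phi_{G,e}\ge u+\Delta\}$ and $\{\phi_{G,e}\le u\}$ contains at least $\beta n_1/2$ samples.

(4) **Return** $d-1$ for the largest $d$ with an accepted map, or $k$ if there is none.

The algorithm never needs two samples to be close to each other, which is how it avoids the exponential cost of volume estimates. Its lists are very long, so it establishes a sample bound and is not a practical method.

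## 5. Conclusion and future directions

On spheres, SVD tolerates distortion $1+c/\log^2k$, and no estimator with polynomially many samples tolerates $1+C/\log^2k$. At any fixed distortion in $(1,\sqrt2)$, the exact dimension costs $\exp(\Theta(\sqrt{k\log k}))$ samples. Our examples are not subject to an extrinsic curvature bound, so they do not contradict the guarantees for multiscale SVD. They show that a fixed bound on distortion cannot replace the curvature hypotheses.

We have not proved an upper bound for distortion $\sqrt2$ or more, or for noisy data. It would also be interesting to know whether the running time can match the sample size.

## 6. Appendix

### Proof of Theorem 2

Let $\delta=c\sqrt\varepsilon$, with $c$ a small absolute constant, and take $q=e^{-3/\delta}\sqrt{k\log k}$. In this proof, set

$$r_0=8\sqrt q,\qquad r_1=e^{2/\delta}r_0,\qquad s=2r_1/\delta,\qquad p=\lceil10q/\log d\rceil+20 .$$

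Since $q\ge1$, we have $e^{1/\delta}\le(k\log k)^{1/6}$. Hence $1/\delta\le\log k$ and $r_1^2\le k^{0.7}$. Also $qr_1^2=64e^{-2/\delta}k\log k$. For small $c$ and large $k$, it follows that

$$\frac{32r_1}{\sqrt d}\le\delta^2,\qquad \frac{2p}{d}\le d^{-1/5},\qquad ps^2\le\frac{2560\,e^{-2/\delta}k+84k^{0.7}}{\delta^2}\le\delta^2d. \tag{4}$$

*Step 1: the spiral.* For $x=(x',t)\in\mathbb R^d\times\mathbb R$ with $x'\ne0$, put

$$\theta_x=x'/|x'|,\qquad b_x=(\sqrt d\,\theta_x,0),\qquad w_x=x-b_x,\qquad r_x=|w_x|.$$

Choose a smooth $\omega:[0,\infty)\to[0,\pi/2]$ that equals $\pi/2$ on $[0,r_0]$, vanishes on $[r_1,\infty)$, and satisfies $|r\omega'(r)|\le\delta$. This is possible because $\log(r_1/r_0)=2/\delta$. With $\omega_x=\omega(r_x)$, define

$$Z(x)=b_x+e^{i\omega_x}w_x\in\mathbb C^{d+1}.$$

Since $Z(x)=x$ for $r_x\ge r_1$, the map extends smoothly to $\mathbb R^{d+1}$. Writing $a=b_x-b_y$ and expanding gives

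$$\begin{aligned}|Z(x)-Z(y)|^2-|x-y|^2={}&2(1-\cos(\omega_x-\omega_y))\langle w_x,w_y\rangle\\&-2(1-\cos\omega_x)\langle a,w_x\rangle+2(1-\cos\omega_y)\langle a,w_y\rangle .\end{aligned}$$

The geometric mean is at most the logarithmic mean, so the first term has absolute value at most

$$\delta^2r_xr_y\log^2(r_x/r_y)\le\delta^2(r_x-r_y)^2\le\delta^2|x-y|^2 .$$

The second term vanishes unless $r_x<r_1$. In that case $|\theta_x-\theta_y|\le4|x-y|/\sqrt d$, and

$$2\langle a,w_x\rangle=\sqrt d\,(|x'|-\sqrt d)\,|\theta_x-\theta_y|^2 .$$

This term therefore has absolute value at most $16r_1|x-y|^2/\sqrt d$, and the same bound holds for the third. By (4), $Z$ multiplies squared distances by factors in $[1-2\delta^2,1+2\delta^2]$.

*Step 2: padding and scrambling.* Since $|\operatorname{Im}Z|\le r_1$, we may define

$$V=\operatorname{Re}Z,\qquad W=\Big(\operatorname{Im}Z,\sqrt{s^2-|\operatorname{Im}Z|^2}\Big).$$

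Then $|W|=s$, and the last coordinate of $W$ is a $\delta$-Lipschitz function of $\operatorname{Im}Z$.

Let $u(x)=(\theta_x\cos\chi,\sin\chi)$, where $\chi$ is a fixed smooth function of $|x'|/\sqrt d$ that equals $\pi/2$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. This is a smooth unit vector field with Lipschitz constant $C/\sqrt d$. Put $Y=u^{\otimes p}\otimes W$. Then $|Y|=s$ and

$$|Y(x)-Y(y)|^2-|W(x)-W(y)|^2=2\langle W(x),W(y)\rangle\big(1-\langle u(x),u(y)\rangle^p\big).$$

The right side has absolute value at most $ps^2|u(x)-u(y)|^2\le C\delta^2|x-y|^2$. Thus $(V,Y)$ multiplies distances by $1+O(\delta^2)$.

Let $\Gamma$ have $d^2$ rows and independent $\mathcal N(0,d^{-2})$ entries. The set $\mathcal T$ of secants $(Y(x)-Y(y))/|x-y|$ lies in the closed convex hull of the derivatives $\partial_eY(x)$, $|e|=1$. These have norm at most 2. They are a $d^C$-Lipschitz function of $(u,\partial_eu,W,\partial_eW)$, which consists of $O(d)$ numbers bounded by $d$. Their covering numbers at radius $\xi\le2$ are therefore at most $(d^C/\xi)^{Cd}$. By Dudley's inequality, $\mathcal T$ has Gaussian width at most $C\sqrt{d\log d}$. The matrix deviation inequality (Vershynin 2018, Theorem 9.1.1) bounds the expected uniform deviation on a symmetric set by a constant times its width, divided by the square root of the number of rows. Hence

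$$\mathbb E\sup_{z\in\mathcal T}\big||\Gamma z|-|z|\big|\le C\sqrt{\log d/d}=o(\delta^2).$$

So, on an event $\mathcal G$ of probability $1-o(1)$, the map $(V,\Gamma Y)$ multiplies all distances by factors in $[1-C_1\delta^2,1+C_1\delta^2]$. Condition on $\mathcal G$ and put

$$F_0=(V,\Gamma Y)/(1+2C_1\delta^2).$$

For small $c$, this map satisfies (1) and has Lipschitz constant strictly below 1.

*Step 3: the law of the sample.* We have $r_x\le\big||x|-\sqrt d\big|+\sqrt{2d}\,|t|/|x|$. Under each of the four sampling laws,

$$\mathbb P\big(\big||x|-\sqrt d\big|>2\sqrt q\big)\le e^{-2q},\qquad \mathbb P\big(\sqrt d\,|t|/|x|>2\sqrt q\big)\le2e^{-2q}.$$

Thus all $r_{x_i}\le r_0$, except with probability at most $3e^{-q}$. On that event, $V(x_i)=(\sqrt d\,\theta_i,0)$ and $u(x_i)=(\theta_i,0)$, where $\theta_i=\theta_{x_i}$. Under all four laws, the $\theta_i$ are independent uniform unit vectors in $\mathbb R^d$.

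Fix such points and leave $\Gamma$ unconditioned for the moment. The $d^2$ rows of $(\Gamma Y(x_1),\dots,\Gamma Y(x_n))$ are independent Gaussian vectors with covariance $(s/d)^2(I+E)$, where $E_{ii}=0$ and $|E_{ij}|\le|\langle\theta_i,\theta_j\rangle|^p$. If $\|E\|_{\rm HS}\le1/2$, their relative entropy with respect to the case $E=0$ is

$$\tfrac{d^2}{2}\big(\operatorname{tr}E-\log\det(I+E)\big)\le\tfrac{d^2}{2}\|E\|_{\rm HS}^2 .$$

By Pinsker's inequality the total variation is at most $2d\|E\|_{\rm HS}$, and this bound is trivial when $\|E\|_{\rm HS}>1/2$. Since $\mathbb E\langle\theta_1,\theta_2\rangle^{2p}\le(2p/d)^p$, the average of the bound is at most

$$2dn(2p/d)^{p/2}\le2de^qd^{-p/10}\le2/d .$$

Conditioning on $\mathcal G$ costs a further $o(1)$. The sample $(F_0(x_i))$ is therefore within $3e^{-q}+o(1)$ of one fixed law: uniform points of $S_d$, with independent Gaussian noise in the new coordinates, rescaled.

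*Step 4: making the map isometric.* The form $I-\nabla F_0^T\nabla F_0$ is a smooth Riemannian metric on $\mathbb R^{d+1}$. Extend its restriction to our ball to a closed manifold. By Nash's theorem (Nash 1956), it is induced on the ball by a smooth embedding $\Psi$ into $\mathbb R^m$, with $m=O(d^2)$. Choose $\Psi$ measurably in $\Gamma$, using von Neumann's selection theorem, and compose it with an independent uniform rotation.

Almost surely, $\Psi_j(x_i)\ne\Psi_j(x_{i'})$ for all $j$ and all $i\ne i'$. Hence there is a deterministic $\tau_0>0$ such that, under each of the four laws, all these differences exceed $\tau_0$ in absolute value with probability at least $0.99$.

We next construct a random curve $\psi$ in the flat torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^2\subset\mathbb R^4$. For a large constant $T$, choose measurably for each $z\in\mathbb T$ a smooth unit-speed path $\alpha_z:[0,T]\to\mathbb T$ from $0$ to $z$, with velocity $(1,0)$ near both ends. One obtains such a path by inserting a loop of suitable size in a path of bounded length. With $(z_l)_{l\in\mathbb Z}$ independent and uniform on $\mathbb T$, set

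$$\psi(lT+t)=z_l+\alpha_{z_{l+1}-z_l}(t),\qquad 0\le t<T.$$

This curve is smooth and has unit speed. Each of its values is uniform, because $z_l$ is independent of $z_{l+1}-z_l$. Its values at times pairwise at least $2T$ apart are independent.

Take independent copies $\psi_j$, viewed in $\mathbb R^4$. Put $\tau=\tau_0/(2T)$ and

$$F=\Big(F_0,\ \big(\tau\psi_j(\Psi_j/\tau)\big)_{j\le m}\Big).$$

Then $\nabla F^T\nabla F=I$, so $F$ is 1-Lipschitz on the ball. It inherits the lower bound in (1) from $F_0$. This proves (i).

Given $F_0$, $\Psi$ and the $x_i$, on the above event of probability $0.99$, the added blocks are independent and uniform on $\tau\mathbb T$. The total error is at most $3e^{-q}+0.01+o(1)<1/10$, which proves (ii). □

### Proof of Lemma 3

Each squared distance among the four points changes by at most $2\varepsilon\rho^2$. By polarization, the two squared norms differ by at most $C\varepsilon(|a|+|b|)^2\rho^2$. Now use $|s-t|\le|s^2-t^2|^{1/2}$ for $s,t\ge0$. □

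### Proof of Proposition 4

Let $J=\mathbb E[F(x)x^T]$. Bessel's inequality gives $\operatorname{cov}(X_1)\succeq JJ^T$. Fix a unit vector $e$ and put $t=\langle x,e\rangle$. By reflection,

$$Je=\mathbb E[t^2v(x)],\qquad v(x)=\frac{F(x)-F(x-2te)}{2t}.$$

Move $x$ along its meridian toward the nearer of the poles $\pm\sqrt d\,e$, replacing $|t|$ by $\min(2|t|,\sqrt d)$ at each step. By Lemma 3, each step changes $v$ by at most $C\sqrt\varepsilon$. Both poles give the same vector $v_0$, and $|v_0|\ge1/L$. Since $\mathbb Et^2=1$,

$$|Je-v_0|\le C\sqrt\varepsilon\;\mathbb E\big[t^2(1+\log(\sqrt d/|t|))\big]\le C\sqrt\varepsilon\log d .$$

This proves the bound on $\sigma_d$.

The first two positive eigenvalues of the Laplacian on $S_d$ are $(d-1)/d$ and $2$. Hence $\sigma_1^2\le2$. If a unit vector $\nu$ is orthogonal to the range of $J$, then $\langle\nu,F\rangle$ is 1-Lipschitz and orthogonal to the linear functions, so its variance is at most $1/2$. Thus $\sigma_{d+1}^2\le1/2$.

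For small $c_1$ we have $\sigma_d^2\ge0.9$. By (Rudelson and Vershynin 2007, Theorem 3.1), if $|y|\le M$ and $\mathbb Eyy^T\preceq I$, then the empirical second moment of $n$ copies of $y$ has expected operator-norm error at most $CM\sqrt{\log n/n}$, provided this is below 1. Apply this to $y=(X_1-X_2)/2$, with $M=\sqrt d$. Then $Ck\log k$ samples estimate the covariance within $0.1$ with probability at least $2/3$. Counting the eigenvalues above $0.7$ gives $d$. □

### Proof of Lemma 5

Let $\Lambda_e=\log\int\exp(\Delta f_e)\,d\gamma$ and $d\mu_e=\exp(\Delta f_e-\Lambda_e)\,d\gamma$. The barycenter of $\mu_e$ lies in $\mathbb R^m$ and is continuous in $e$, by dominated convergence. Since $m<d$, the Borsuk–Ulam theorem gives an $e$ for which $\mu_e$ and $\mu_{-e}$ have the same barycenter $b$.

Theorem 1.1 of (Fathi 2018) states that

$$W_2(\mu,\nu)^2\le2\operatorname{Ent}_\gamma(\mu)+2\operatorname{Ent}_\gamma(\nu)$$

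for probability measures $\mu,\nu$ with $\mu$ centered. Here $W_2$ is the quadratic Wasserstein distance and $\operatorname{Ent}_\gamma$ is relative entropy. Translating $\mu_e$ and $\mu_{-e}$ by $-b$ preserves $W_2$ and lowers each entropy by $|b|^2/2$, so the inequality holds for this pair. Consequently

$$\begin{aligned}\Lambda_e+\Lambda_{-e}&=\Delta\int f_e\,d(\mu_e-\mu_{-e})-\operatorname{Ent}_\gamma(\mu_e)-\operatorname{Ent}_\gamma(\mu_{-e})\\&\le\Delta W_2-\tfrac12W_2^2\le\tfrac12\Delta^2 .\end{aligned}$$

By Markov's inequality, the product of the two tails is at most $\exp(\Lambda_e+\Lambda_{-e}-\Delta^2)$. □

### Proof of Proposition 6

We first record two facts that hold for every $1\le B\le k^{1/10}$. For Lipschitz $f:\mathbb R^d\to\mathbb R^D$, the Hermite expansion gives

$$\|f-P_pf\|^2\le p^{-1}\,\mathbb E\|\nabla f\|_{\rm HS}^2\le\operatorname{Lip}(f)^2\,d/p. \tag{5}$$

A sketch therefore satisfies, with $C$ absolute,

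$$\|(\tilde F-\tilde G)(\cdot+a)\|\le5+2\ell\sqrt{d/p}\le CR/K\qquad(|a|\le A). \tag{6}$$

Next, let $\mathcal E$ be the event that $\big||g|-\sqrt d\big|\le\log k$ and $|\langle g,e\rangle|\le\log k$. It has probability $1-o(1)$. Put $x_t=\Pi(g+te)$. On $\mathcal E$, expanding $|g+te|^2$ and using (2) shows that, for $|t|\le R$,

$$g+te\in\Omega,\qquad |x_t-(g+te)|\le k^{0.12}\le k^{-0.08}A. \tag{7}$$

Since $R=o(\sqrt d)$, moving along a meridian also gives $\operatorname{dist}(x_{\pm R},U_{\pm e})=o(A)$.

Now let $R=A$, and write $y_\pm=\tilde F(g\pm Ae)$. By (6) and Markov's inequality, with probability at least $1/2$ the event $\mathcal E$ holds and $|y_\pm-G(x_{\pm A})|\le CA/K$ for both signs. The point $x_A$ is within $o(A)$ of $U_e$ and at distance at least $2A-o(A)$ from $U_{-e}$. By (1),

$$\phi_{G,e}(y_+)\ge A/L-CA/K-o(A)\ge\lambda'A .$$

Symmetrically, $\phi_{G,e}(y_-)\le-\lambda'A$. □

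### Proof of Proposition 7

Let $\kappa$ be a small absolute constant. Take $K\ge1/\kappa$ and $c_0=\min(\kappa,\sqrt{c_1}/10)$, which ensures $B\le k^{1/10}$. Then take $\varepsilon_0\le\kappa^2$ small enough that $B\ge1/\kappa$. The constants in $O(\cdot)$ below are absolute and independent of $\kappa$. We keep the notation $\mathcal E$, $x_t$ and $y_\pm$ of the previous proof.

Define

$$Q_tF(g)=\frac{\tilde F(g+te)-\tilde F(g-te)}{2t},$$

and define $Q_tG$ likewise. On $\mathcal E$, Lemma 3 and (7) give

$$|Q_tF-Q_{t'}F|\le C(\sqrt\varepsilon+k^{-0.08})\qquad\text{for }A\le t\le t'\le\min(2t,R).$$

At most $1+\log_2B$ such steps lead from $A$ to $R$, and $|Q_tF|\le\ell$ everywhere. Hence $\|Q_AF-Q_RF\|=O(\kappa)$, and the same holds for $G$.

The function $Q_RF$ is $(\ell/R)$-Lipschitz, so (5) gives $\|(I-P_p)Q_RF\|=O(\kappa)$. It follows that $\|(I-P_p)Q_AF\|=O(\kappa)$, and again the same holds for $G$. Because $G$ is a sketch, $\|P_p(Q_AF-Q_AG)\|\le5/A$. Together these estimates yield

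$$\|Q_AF-Q_RG\|=O(\kappa).$$

Combine this with (6) at $a=0$, the inequality $A\le\kappa R$, and Markov's inequality. With probability at least $1/2$, the event $\mathcal E$ holds and $v=Q_RG(g)$ satisfies

$$y_+-y_-=2A(v+O(\kappa)),\qquad |y_\pm-G(x_0)|=O(\kappa R),\qquad |v|=1+O(\kappa).$$

Work on this event. Choose $z\in U_e$ with $G(z)$ nearest to $y_-$. Since $\operatorname{dist}(x_0,U_e)\le(1+o(1))R$, condition (1) gives $|z-x_0|\le(1+O(\kappa))R$. On the other hand, $\langle z-x_0,e\rangle\ge(1-o(1))R$. Therefore

$$z-x_0=R\big(e+O(\sqrt\kappa)\big).$$

Apply Lemma 3 to the chords $(z,x_0)$ and $(x_R,x_{-R})$, with $a=1/R$ and $b=1/(2R)$. We obtain

$$w:=G(z)-y_-=R\big(v+O(\sqrt\kappa)\big).$$

With $\zeta=y_+-y_-$, concavity of the square root gives

$$\operatorname{dist}(y_+,G(U_e))\le|w-\zeta|\le|w|-\frac{\langle w,\zeta\rangle}{|w|}+\frac{|\zeta|^2}{2|w|}\le\operatorname{dist}(y_-,G(U_e))-2A\big(1-O(\sqrt\kappa)\big).$$

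The same argument applies to $U_{-e}$, with $y_+$ and $y_-$ exchanged. Averaging the two inequalities gives

$$\phi_{G,e}(y_+)-\phi_{G,e}(y_-)\ge2A\big(1-O(\sqrt\kappa)\big)\ge1.8A\ge2\lambda'A. \qquad\square$$

### Proof of Proposition 8

Let $h_\alpha$, $|\alpha|\le p$, be the orthonormal Hermite polynomials on $\mathbb R^d$. There are at most $(3k)^p$ of them. Let $a$ range over a 1-net of the ball of radius $A$, with at most $(3A)^d$ points. Define

$$c_{\alpha,a}(F)=\mathbb E[\tilde F(g+a)h_\alpha(g)]=\mathbb E[\tilde F(g)w_{\alpha,a}(g)],$$

where $w_{\alpha,a}(x)=h_\alpha(x-a)\exp(\langle a,x\rangle-|a|^2/2)$. A Gaussian shift, the Cauchy–Schwarz inequality and the hypercontractive bound $\mathbb Eh_\alpha^4\le9^p$ give

$$\mathbb Ew_{\alpha,a}^2=e^{|a|^2}\,\mathbb Eh_\alpha(g+a)^2\le3^pe^{3A^2/2}.$$

Put $\xi=(3k)^{-p}$ and $M=8\sqrt d\,3^pe^{2A^2}/\xi$. Let $\bar w_{\alpha,a}$ be $w_{\alpha,a}$ clipped to $[-M,M]$. Let $\mathcal Z$ be an $e^{-2k^2}$-net of the ball of radius $2\sqrt d$, with $|\mathcal Z|\le e^{Ck^3}$.

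For each labelling $(z_1,\dots,z_{n_0})\in\mathcal Z^{n_0}$, put in $\mathcal L_d$ one map $G\in\mathcal F_d$ satisfying

$$\Big|c_{\alpha,a}(G)-\frac1{n_0}\sum_i\bar w_{\alpha,a}(z_i)X_i\Big|<\xi\qquad\text{for all }\alpha,a, \tag{8}$$

if there is one. To make the choice measurable, take the first such map in a fixed countable subfamily whose coefficient vectors are dense among those of $\mathcal F_d$. The list has the stated size.

Now let $d$ be the true value, so that $|\tilde F|\le2\sqrt d$. We show that $F$ satisfies (8) when $z_i$ is the point of $\mathcal Z$ nearest to $g_i$. There are three errors.

- Clipping changes $c_{\alpha,a}(F)$ by at most $2\sqrt d\,\mathbb Ew_{\alpha,a}^2/M\le\xi/4$.
- The vectors $\bar w_{\alpha,a}(g_i)\tilde F(g_i)$ have norm at most $b=2\sqrt dM$. By the bounded differences inequality, their average is within $b/\sqrt{n_0}+t$ of its mean, except with probability $\exp(-n_0t^2/(2b^2))$. By (2), both $b$ and $1/\xi$ are $\exp(O(A^2))$. So some $n_0=\exp(O(A^2))$ makes all these errors at most $\xi/4$, with probability $1-o(1)$.
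- With probability $1-o(1)$, all $|g_i|\le2\sqrt d$. On this ball, $|\langle a,x\rangle|\le k$, and $h_\alpha(x-a)$ and its gradient are at most $k^{O(p)}$. The weights are thus $e^{k^2}$-Lipschitz there, and replacing $g_i$ by $z_i$ costs at most $2\sqrt d\,e^{-k^2}\le\xi/4$.

The list therefore contains a $G$ whose coefficients are all within $2\xi$ of those of $F$. For $a$ in the net,

$$\|P_p[(\tilde F-\tilde G)(\cdot+a)]\|\le2\xi(3k)^{p/2}\le1 .$$

Moving $a$ by at most 1 adds at most $2\ell\le4$, so $G$ is a sketch. □

### Proof of Theorem 1

*Lower bound.* If $q<10$ in Theorem 2, the bound holds with $c=e^{-10}$. Otherwise, for $n\le e^q$, the averaged sample laws for $S_{k+1}$ and $S_{k+2}$ are within $1/5$ in total variation. An estimator with success probability $2/3$ for every map would separate them by at least $1/3$. Hence $N>e^q$.

*Upper bound.* Case A is Proposition 4. In the other cases the algorithm uses $\exp(O(A^2))$ samples, and $A^2\le Ce^{-c_0/\sqrt\varepsilon}\sqrt{k\log k}$. It remains to prove that the algorithm is correct.

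Let $d_*$ be the true value of $d$. Condition on the first sample, and let $F$ denote the translated map. Condition also on the lists, and assume that $\mathcal L_{d_*}$ contains a sketch of $F$. Take the fresh samples to be $\tilde F(g_i)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical law of a fixed real function is accurate to $\beta/4$ on all half-lines, except with probability $2\exp(-n_1\beta^2/8)$. We use this below for one function per listed map, and for $\exp(O(k\log k))$ further functions. None of them depends on the fresh samples. Since $\beta=\exp(-(1+o(1))A^2/2)$, all these estimates hold together with probability $1-o(1)$ when $C'$ is large.

Let $G\in\mathcal L_d$ with $d>d_*$. Apply Lemma 5 to $f_e=\ell^{-1}\phi_{G,e}\circ\tilde F$, with gap $\Delta/\ell$. It gives an $e$ such that, for every $u$, the two sets in step (3) have probabilities whose product is at most

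$$\exp(-2\lambda^2A^2/\ell^2)<(\beta/4)^2 .$$

Here we used $2\lambda^2>1$ and $\ell\to1$. Acceptance would force both probabilities to be at least $\beta/4$, so $G$ is rejected.

Finally, let $G\in\mathcal L_{d_*}$ be a sketch. Fix $e$, put $f=\phi_{G,e}\circ\tilde F$, and let $m_\pm$ be medians of $f(g\pm Ae)$. By (3) and Gaussian concentration,

$$m_+-m_-\ge2\lambda'A-C .$$

The set $\{f\ge m_+\}$ has measure at least $1/2$ under $\mathcal N(Ae,I)$. By the Neyman–Pearson lemma, its $\gamma$-measure is at least that of $\{x:\langle x,e\rangle\ge A\}$, which is $\beta$. Likewise $\gamma(f\le m_-)\ge\beta$.

Both sets thus have empirical measure at least $3\beta/4$, for every $e$ in a $d_*^{-1/2}$-net of the unit sphere. Passing to an arbitrary $e$ changes $\phi_{G,e}$ by at most 1. Since $2\lambda'A-C-2\ge\Delta$, the map $G$ is accepted, and the algorithm returns $d_*-1$. □
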